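# Truncated Attenuated Radon Transform: Exact Inversion and Its Limits for Non-uniform Attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive a closed-form, Lipschitz stable inversion formula for truncated SPECT projections with non-uniform attenuation. It holds throughout the region of the two-step Hilbert method whenever the attenuation is a differentiated backprojection of the measured lines. If one projection is untruncated, this includes every smooth attenuation that is arbitrary inside that region and constant or polynomial outside it. We then show that some restriction is unavoidable. One small inhomogeneity outside the field of view rules out every Lipschitz stable formula, and for generic attenuation no open set of lines can be omitted in both orientations. Nevertheless, for every smooth attenuation an explicit limit formula recovers the source with Hölder stability throughout any convex field of view that reaches outside the body.

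## I. Background and introduction

Gelfand and Graev [1] found that backprojecting the derivative of the Radon transform gives the Hilbert transform of the image along a line. The two-step method of [2] uses this relation to reconstruct the image on any segment of the field of view (FOV) whose two ends lie outside the object. Segments with only one such end were treated in [3]. In single photon emission computed tomography (SPECT) with uniform attenuation, the same procedure leads to a cosh-weighted Hilbert transform [4-6], which was inverted explicitly in [7]. You [8] used the Sokhotski–Plemelj formulas to prove uniqueness for its truncated version and applied the result to an elliptical body that extends out of the FOV. All these works assume that the attenuation is zero or constant. We ask how much of the theory survives when it is not.

Let the body $\Omega$ and the FOV $V$ be bounded open convex subsets of $\mathbb R^2$. The source $f\in C_c^\infty(\Omega)$ and the known attenuation $a\in C^\infty(\mathbb R^2)$ are real. Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$, and denote by $(\theta,s)$ the oriented line $r=se_\theta^\perp+te_\theta$. After multiplication by a known positive factor, the SPECT data are

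$$R_af(\theta,s)=\int f(r)e^{A(r,\theta)}dt,\qquad A(r,\theta)=\int_0^t a(se_\theta^\perp+\tau e_\theta)\,d\tau .\tag{1.1}$$

The data are measured on the set $\mathcal M$ of oriented lines that meet $V$. A line that meets $\Omega$ but not $V$ is called *missing*. The *Hilbert region* $\mathcal H$ is the union of all segments with both ends in $V\setminus\overline\Omega$.

With complete data, (1.1) was inverted in [9, 10]; see also [11, 12]. These formulas filter whole projections and cannot be applied after truncation. Results for variable attenuation with partial data include limited-angle uniqueness [10], stability for untruncated half scans [13], and logarithmic stability for the local problem [14]. The closest work to ours is [15], which recovers $f$ on the convex hull of a boundary arc from the photons leaving through that arc. It uses fewer data than we do, but passes through a singular integral equation and gives no Lipschitz estimate. We know of no earlier exact and stable formula for truncated projections with non-uniform attenuation.

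In this paper we remove the missing lines from Novikov's formula by adding consistency conditions to its kernel. Section II does this in a limit, for every attenuation (Theorem 1). Section III contains the main formula, which removes them exactly for a large class of attenuations (Theorem 2 and Corollary 1). Section IV proves that no such formula exists after one small inhomogeneity is placed outside the FOV (Theorem 3), or for generic attenuation (Theorem 4).

## II. Novikov's formula and a limit formula for every attenuation

Singular integrals are principal values, and $Hg(s)=\pi^{-1}\int g(s')(s-s')^{-1}ds'$. For a function $F(r,\theta)$, we write $RF(\theta,s)$ for its integral over the line $(\theta,s)$. A function of lines is also regarded as a function of $(r,\theta)$ through $s=r\cdot e_\theta^\perp$. Let $r=(x,y)$, $\lambda=e^{i\theta}$ and $\partial=\frac12(\partial_x-i\partial_y)$. Then

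$$X=e_\theta\cdot\nabla=\lambda\partial+\bar\lambda\bar\partial,\qquad X_\perp=e_\theta^\perp\cdot\nabla=i\lambda\partial-i\bar\lambda\bar\partial=2i\lambda\partial-iX.\tag{2.1}$$

We call a smooth function *holomorphic in $\lambda$* if its Fourier series in $\theta$ has no negative frequencies. An *integrating factor* is a function $w\in C^\infty(\mathbb R^2\times S^1)$, holomorphic in $\lambda$, with $Xw=a$ in $\Omega$. Then $h=w-A$ is constant on chords of $\Omega$. It therefore defines a function of the lines meeting $\Omega$, with bounded derivatives of all orders. We use the modified data

$$G_0=e^hR_af=R(fe^w),\qquad G_1=\partial_sG_0=R\big(2i\lambda\,\partial(fe^w)\big).\tag{2.2}$$

Translations, rotations and dilations of the coordinates preserve this setting and change the data only by known factors. We use them freely.

Proposition 1 is a form of the formula of [10-12]. We include the proof because the freedom to choose $w$ is essential later.

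**Proposition 1** (Novikov's formula). *Every $a$ has an integrating factor. Let $w$ be any integrating factor, $r_0\in\Omega$ and $s_0=r_0\cdot e_\theta^\perp$. Then*

$$m_0(\theta)=(X_\perp e^{-w})(r_0,\theta),\qquad m_1(\theta)=e^{-w(r_0,\theta)}$$

*are holomorphic in $\lambda$, and*

$$f(r_0)=\frac1{4\pi^2}\operatorname{Re}\int_0^{2\pi}\!\!\int\frac{m_0G_0+m_1G_1}{s_0-s}\,ds\,d\theta.\tag{2.3}$$

**Proof.** For $F\in C_c^\infty(\mathbb R^2\times S^1)$ define

$$TF(r,\theta)=\frac12\int\operatorname{sgn}(t)F(r-te_\theta,\theta)\,dt-\frac i2HRF(\theta,r\cdot e_\theta^\perp),\tag{2.4}$$

so that $XTF=F$. Suppose first that $F$ is independent of $\theta$. Then $TF$ has only odd frequencies. Integrate (2.4) against $e^{in\theta}$ with $n>0$ odd. In polar coordinates the two terms give $\mp\iint F(r+\rho e_\phi)e^{in\phi}d\rho\,d\phi$, where for the second we use

$$\int_0^{2\pi}\frac{e^{in\theta}}{\sin(\theta-\phi)}\,d\theta=2\pi ie^{in\phi}.$$

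They cancel, so $TF$ has only strictly positive frequencies. By Fourier expansion the same holds whenever $F$ is holomorphic in $\lambda$. In particular, $T(\chi a)$ is an integrating factor if $\chi$ is a cutoff equal to 1 on $\Omega$. The assertion about $m_0,m_1$ follows from $X_\perp w=2i\lambda\partial w-ia$.

Now let $u=e^{-w}T(fe^w)=\sum_{n\ge1}u_n\lambda^n$. In $\Omega$ we have $(X+a)u=f$, and taking the mean in $\theta$ gives $\bar\partial u_1=f$. Hence the mean of $X_\perp u$ is $-if$. The difference of two values of $w$ on a chord is real, so the first term of (2.4) contributes a real function to $u$. Thus $\operatorname{Im}u=-\frac12\operatorname{Re}(e^{-w}HG_0)$. Applying $-X_\perp$ and taking the mean gives (2.3). □

The next lemma is a version of Natterer's consistency conditions [16]. Here $H^1$ is the Hardy space of the unit disc.

**Lemma 1** (Change of kernel). *Let $M_0,M_1$ be functions of the lines meeting $\Omega$, and put $q_j=(M_j-m_j)/(s_0-s)$. Assume that*

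1. *$q_j$ is integrable over these lines;*
2. *for almost every $r\in\Omega$, the function $\theta\mapsto q_j(\theta,r\cdot e_\theta^\perp)$ is the boundary value of an $H^1$ function vanishing at $\lambda=0$.*

*Then (2.3) remains valid with $M_j$ in place of $m_j$.*

**Proof.** By (2.2), $G_j=RF_j$ with $F_j$ bounded, supported in $\Omega$ and holomorphic in $\lambda$. Fubini's theorem and the mean value property give $\iint q_jG_j\,ds\,d\theta=\int_\Omega\int q_jF_j\,d\theta\,dr=0$. □

**Coordinates along a segment.** Suppose that $r_0=(x_0,0)$. A non-horizontal line has the equation $x=p+ky$, where

$$p=-\frac s{\sin\theta},\qquad k=\cot\theta=i\frac{\lambda^2+1}{\lambda^2-1},\qquad s_0-s=(p-x_0)\sin\theta.$$

For the lines through a fixed point $r=(x,y)$ with $y\ne0$, we continue these functions, together with $\sin\theta$ and $s$, to $0<|\lambda|<1$. There $\operatorname{Im}k<0$, and the imaginary part of $p=x-ky$ has the sign of $y$. Since $\lambda^{-1}$ is a linear combination of $\sin\theta$ and $s=-x\sin\theta+y\cos\theta$, we have

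$$(1+|p|)\,|\sin\theta|=|\sin\theta|+|s|\ge c_r/|\lambda|,\qquad c_r>0.\tag{2.5}$$

If a line meets $\Omega$ and $(p,0)\notin\Omega$, then by convexity it meets $\Omega$ only in $y>0$ or only in $y<0$. On a branch cut we read $p$ as $p+i0$ in the first case and as $p-i0$ in the second. This agrees with the continuation just described. All square roots are principal.

Assume now that $V\not\subset\overline\Omega$ and let $r_0\in V\cap\Omega$. Put the origin at a point of $V\setminus\overline\Omega$, with $r_0=(x_0,0)$ and $x_0>0$. Choose $c>0$ and $d>x_0$ with $[-c,d]\times\{0\}\subset V$, and define

$$\Psi_N(p)=\exp\Big(\frac N{\eta+\sqrt p}-\frac N{\eta+\sqrt{x_0}}\Big),\qquad\eta=\frac c{\sqrt d}.$$

Such damping factors go back to Carleman, Goluzin and Krylov. They were used for $A$-analytic functions in [17].

**Theorem 1.** *For every smooth attenuation and every integrating factor,*

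$$f(r_0)=\lim_{N\to\infty}\frac1{4\pi^2}\operatorname{Re}\iint_{\mathcal M}\Psi_N(p)\,\frac{m_0G_0+m_1G_1}{s_0-s}\,ds\,d\theta.\tag{2.6}$$

*Moreover, with $C$ independent of $f$,*

$$|f(r_0)|\le C\,\|R_af\|_{C^2(\mathcal M)}^{\gamma}\|f\|_{C^2}^{1-\gamma},\qquad\gamma=\frac{c\,(1-\sqrt{x_0/d}\,)}{c+\sqrt{x_0d}}.\tag{2.7}$$

**Proof.** Put

$$\alpha_1=\frac1\eta-\frac1{\eta+\sqrt{x_0}},\qquad\alpha_2=\frac1{\eta+\sqrt{x_0}}-\frac1{\eta+\sqrt d}.$$

The function $\Psi_N$ is holomorphic off $(-\infty,0]$, and this half of the $x$-axis misses $\Omega$. It satisfies $\Psi_N(x_0)=1$ and $|\Psi_N|\le e^{\alpha_1N}$. For $M_j=m_j\Psi_N(p)$, Cauchy's estimate therefore gives

$$|q_j|\le\frac{Ce^{\alpha_1N}}{|\sin\theta|+|s|},\tag{2.8}$$

both on real lines and after continuation in $\lambda$. The right side is locally integrable in $(\theta,s)$. By (2.5), the continuation is bounded and vanishes at $\lambda=0$. Hence Lemma 1 applies.

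For $p\le-c$ we have $\operatorname{Re}(\eta+\sqrt p)^{-1}\le\eta/(\eta^2+c)=(\eta+\sqrt d)^{-1}$, and the same bound holds for $p\ge d$. Thus $|\Psi_N|\le e^{-\alpha_2N}$ on the missing lines, where also $|s-s_0|\ge\operatorname{dist}(r_0,\partial V)$. These lines contribute at most $Ce^{-\alpha_2N}\|f\|_{C^2}$, which proves (2.6).

On $\mathcal M$, split the kernel into $m_j/(s_0-s)$ and $q_j$. For each $\theta$ the measured values of $s$ contain an interval of fixed length centred at $s_0$. So the principal value is bounded by $C\|G_j\|_{C^1(\mathcal M)}$. Together with (2.8), this gives for all $N\ge0$

$$|f(r_0)|\le Ce^{\alpha_1N}\|R_af\|_{C^2(\mathcal M)}+Ce^{-\alpha_2N}\|f\|_{C^2}.$$

If $\|R_af\|_{C^2(\mathcal M)}\ge\|f\|_{C^2}$, then (2.7) is trivial. Otherwise we balance the two terms and note that $\alpha_2/(\alpha_1+\alpha_2)=\gamma$. □

## III. Closed-form inversion in the Hilbert region

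The kernel in (2.6) grows exponentially with $N$. To avoid the limit, we will make $G_0,G_1$ real and the kernel purely imaginary on the missing lines. The real part in (2.3) then removes these lines exactly.

Denote the differentiated backprojection by

$$\mathcal D\beta(r)=\frac1{2\pi}\int_0^{2\pi}(\partial_s\beta)(\theta,r\cdot e_\theta^\perp)\,d\theta.$$

We call $a$ *admissible* if $a=\mathcal D\beta$ in $\Omega$ for some real smooth $\beta$ that vanishes on the missing lines. The admissible attenuations form a linear space.

We may assume that $\beta(\theta+\pi,-s)=-\beta(\theta,s)$, because the even part contributes nothing. Write $\beta(\theta,r\cdot e_\theta^\perp)=\sum_{n\text{ odd}}\beta_n(r)\lambda^n$ and set

$$w=-2i\sum_{n\ge1}\beta_n(r)\lambda^n.\tag{3.1}$$

The equation $X\beta=0$ reads $\partial\beta_{n-1}+\bar\partial\beta_{n+1}=0$. Hence

$$Xw=-2i\bar\partial\beta_1=i\partial\beta_{-1}-i\bar\partial\beta_1=\mathcal D\beta,$$

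where the last step uses that $\mathcal D\beta$ is the mean of $X_\perp\beta$. So $w$ is an integrating factor, and $\operatorname{Im}h=\operatorname{Im}w=-\beta$. With this choice, $G_0$ and $G_1$ are real on almost all missing lines.

**Construction of the kernel.** Let $r_0\in\mathcal H\cap\Omega$. Choose coordinates in which $r_0=(x_0,0)$, $|x_0|<1$ and $(\pm1,0)\in V\setminus\overline\Omega$. By convexity there are lines $x=\pm1+k_\pm y$ that miss $\overline\Omega$. Define

$$l(p)=\frac{1+p}2k_++\frac{1-p}2k_-,\qquad\kappa=k-l(p),\qquad\sigma=\frac{\sqrt{1-x_0^2}}{\sqrt{1-p^2}},$$

$$k'=l(x_0)+\sigma\kappa,\qquad k''=l(x_0)-\sigma\kappa.$$

If $\overline\Omega$ lies in the strip $|x|<1$, we can take $l=0$, and then $k'=-k''=\sigma k$.

Let $m(\lambda)$ be smooth and holomorphic in $\lambda$. Write $m=m^e(k)+m^o(k)/\sin\theta$, where

$$m^e=\frac{m(\lambda)+m(-\lambda)}2,\qquad m^o=\sin\theta\;\frac{m(\lambda)-m(-\lambda)}2.$$

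Both are holomorphic functions of $\lambda^2=(k+i)/(k-i)$, smooth on the closed disc. We regard them as functions of $k$ in $\operatorname{Im}k\le0$. With the notation $g_*(k)=\overline{g(\bar k)}$, define

$$Em=\frac{\sigma+1}2\Big[m^e(k')+\frac\sigma{\sin\theta}m^o(k')\Big]+\frac{\sigma-1}2\Big[m^e_*(k'')-\frac\sigma{\sin\theta}m^o_*(k'')\Big].\tag{3.2}$$

The factor $\sigma$ plays the same role as in the Keldysh–Sedov solution of the mixed boundary value problem [18].

**Lemma 2.** *The function $Em$ is defined on almost all lines meeting $\Omega$ and is purely imaginary where $|p|>1$. The function $q=(Em-m)/(s_0-s)$ satisfies conditions 1 and 2 of Lemma 1.*

**Proof.** Fix $r=(x,y)\in\Omega$ with $y\ne0$, and let $|\lambda|<1$. The constants $C$ below are independent of $r$ and $\lambda$.

We first show that $\operatorname{Im}(\sigma\kappa)<0$. Let $\xi_\pm=1\pm(k_\pm y-x)$; both are positive on $\overline\Omega$. Solving $x=p+(\kappa+l(p))y$ for $p$ gives

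$$p=p_r-y_r\kappa,\qquad p_r=\frac{\xi_--\xi_+}{\xi_-+\xi_+},\qquad y_r=\frac{2y}{\xi_-+\xi_+}.\tag{3.3}$$

By compactness, $|y_r|\le C$ and $|p_r|\le1-2\varepsilon$ for a fixed $\varepsilon>0$. Also $\kappa$ equals $\frac12(\xi_-+\xi_+)k$ plus a real constant, so $\arg\kappa=-\alpha$ with $0<\alpha<\pi$. By (3.3), one of the numbers $1\pm p$ has argument in $(-\alpha,0)$ and the other in $(0,\pi-\alpha)$. Therefore

$$-\frac{\pi+\alpha}2<\arg(\sigma\kappa)<-\frac\alpha2.$$

It follows that $\operatorname{Im}k'<0<\operatorname{Im}k''$. Hence (3.2) is a holomorphic function of $\lambda$ in the disc. Its boundary values are given by (3.2) on the real lines through $r$, apart from finitely many.

On a real line with $|p|>1$, the number $\sigma$ is purely imaginary and $k''=\overline{k'}$. If $Q$ is the first bracket of (3.2), the second is then $\overline Q$. Thus $Em=\sigma\operatorname{Re}Q+i\operatorname{Im}Q$ is purely imaginary.

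It remains to estimate $q$. Write $\langle k\rangle=1+|k|$. The functions $m^e,m^o$ are Lipschitz in $\lambda^2$, and $m^o$ vanishes at $\lambda^2=1$. So for $g=m^e$ or $m^o$,

$$|g(k)|\le C,\qquad|g(k)-g(k')|\le\frac{C|k-k'|}{\langle k\rangle\langle k'\rangle},\qquad|m^o(k)|\le\frac C{\langle k\rangle}.\tag{3.4}$$

If $p$ is within $\varepsilon$ of $\pm1$, then (3.3) gives $|\kappa|\ge1/C$. For all other $p$ we have $|\sigma|\langle p\rangle\le C$. In both cases $|\sigma|\langle p\rangle\le C\langle\sigma\kappa\rangle$. Since $|\sin\theta|^{-1}=|1+k^2|^{1/2}$ and $\langle k\rangle\le|\kappa|+C\langle p\rangle$, we obtain

$$\Big|\frac\sigma{\sin\theta}\Big|\le|\sigma|\langle k\rangle\le C\min(\langle k'\rangle,\langle k''\rangle).\tag{3.5}$$

By (3.4) and (3.5), both brackets in (3.2) are bounded.

For $p$ near $x_0$ we have $|\sigma-1|\le C|p-x_0|$ and

$$|k'-k|=|(\sigma-1)\kappa+l(x_0)-l(p)|\le C|p-x_0|\langle k\rangle.$$

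Hence each term on the right of

$$Q-m=\big[m^e(k')-m^e(k)\big]+\frac\sigma{\sin\theta}\big[m^o(k')-m^o(k)\big]+\frac{\sigma-1}{\sin\theta}m^o(k)$$

is $O(|p-x_0|)$, and so is $Em-m$. Altogether, for all $p$,

$$|q|\le\frac{C(1+|\sigma|)}{(1+|p|)\,|\sin\theta|}.\tag{3.6}$$

On real lines meeting $\Omega$ we have $|p|\le C/|\sin\theta|$ and $|ds|=|\sin\theta|\,|dp|$. So $\int|q|\,ds\le C\log(2/|\sin\theta|)$, which proves condition 1.

For fixed $r$, (2.5) and (3.6) give $|q|\le C_r|\lambda|(1+|\sigma|)$. The functions $1-p$ and $1+p$ are fractional linear in $\lambda^2$, with different zeros on the unit circle. Thus $|\sigma|\le C_r\prod_{j=1}^4|\lambda-\lambda_j|^{-1/2}$ for four distinct points $\lambda_j$ of the circle. This proves condition 2. □

**Theorem 2.** *Let $a$ be admissible, let $w$ be given by (3.1), and let $r_0\in\mathcal H\cap\Omega$. Then*

$$f(r_0)=\frac1{4\pi^2}\operatorname{Re}\iint_{\mathcal M}\frac{(Em_0)\,e^hR_af+(Em_1)\,\partial_s(e^hR_af)}{s_0-s}\,ds\,d\theta.\tag{3.7}$$

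*Moreover, with $C$ independent of $f$,*

$$|f(r_0)|\le C\,\|R_af\|_{C^2(\mathcal M)}.\tag{3.8}$$

**Proof.** By Lemmas 1 and 2, (3.7) holds with the integral taken over all lines meeting $\Omega$. Since $[-1,1]\times\{0\}\subset V$, every non-horizontal missing line has $|p|>1$. On almost all missing lines, $Em_j$ is therefore imaginary and $G_j$ is real, so they contribute nothing to the real part. For (3.8), split the kernel into $m_j/(s_0-s)$ and the integrable function $q_j$, as in the proof of Theorem 1. □

**Remark 1.** If $a=0$, then $m_0=0$, $m_1=1$ and $Em_1=\sigma$. By (3.9) below, (3.7) becomes

$$f(x_0,0)=\frac1\pi\int_{-1}^1\frac{H[f(\cdot,0)](p)}{p-x_0}\,\frac{\sqrt{1-x_0^2}}{\sqrt{1-p^2}}\,dp.$$

This is the two-step method with the inversion formula (3.31) of [8].

Next we show that the admissible class is large. A projection is *untruncated* if every line of its direction that meets $\overline\Omega$ also meets $V$.

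**Lemma 3** (Admissible attenuations).

1. *If $\operatorname{supp}a\cap\overline\Omega\subset\mathcal H$, then $a$ is admissible.*
2. *If one projection is untruncated, then every real polynomial is admissible.*

**Proof.** For part 1, a partition of unity lets us assume that $a$ is supported in a small disc about a point of $\mathcal H\cap\overline\Omega$. Then there are $l_1,l_2>0$ and an open interval $J$ of angles with the following property. For $r\in\operatorname{supp}a$ and $\phi\in J$, the point $r+te_\phi$ lies in $V$ when $-l_1\le t\le l_2$, and outside $\overline\Omega$ when $t\notin(-l_1,l_2)$. Let $\nu$ be the principal value distribution given by

$$\nu(t)=\frac1{\pi t\sqrt{(1+t/l_1)(1-t/l_2)}}$$

on $(-l_1,l_2)$ and by zero elsewhere. This expression continues to the upper half-plane and is $O(t^{-2})$ at infinity. Its boundary value has real part $\nu$, so its imaginary part is $H\nu$. The Sokhotski–Plemelj formula then gives $H\nu=-\delta$ on $(-l_1,l_2)$.

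Put $b_\phi(r)=\int a(r-te_\phi)\nu(t)\,dt$, and let $H_\phi$ be the Hilbert transform in the direction $e_\phi$. Then $b_\phi\in C_c^\infty(V)$ depends smoothly on $\phi$, and $H_\phi b_\phi=-a$ in $\Omega$. For any $b\in C_c^\infty(\mathbb R^2)$, integrating the identity $(\partial_sRb)(\theta,r\cdot e_\theta^\perp)=\partial_\theta\int b(r+te_\theta)\,dt/t$ gives the relation of [1],

$$\mathcal D\big[\operatorname{sgn}(\sin(\theta-\phi))\,Rb\big]=2H_\phi b.\tag{3.9}$$

Choose a real $\chi\in C_c^\infty(J)$ with integral 1, and set

$$\beta(\theta,s)=-\frac12\int\chi(\phi)\operatorname{sgn}(\sin(\theta-\phi))\,Rb_\phi(\theta,s)\,d\phi.$$

Taking $\theta-\phi$ as the integration variable shows that $\beta$ is smooth. It vanishes outside $\mathcal M$, and $\mathcal D\beta=a$ in $\Omega$.

For part 2, the untruncated directions contain an open interval $J$. For real $\chi\in C_c^\infty(J)$, the function $\beta=\chi(\theta)s^{n+1}$ vanishes on the missing lines, and

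$$\mathcal D\beta=\frac{n+1}{2\pi}\int\chi(\theta)(r\cdot e_\theta^\perp)^n\,d\theta.$$

The powers $(r\cdot e_\theta^\perp)^n$ with $\theta\in J$ span the homogeneous polynomials of degree $n$. Hence so do these integrals. □

**Corollary 1.** *Suppose that one projection is untruncated. Let $a=P+b$, where $P$ is a real polynomial and $b$ is any real smooth function with $\operatorname{supp}b\cap\overline\Omega\subset\mathcal H$. Then (3.7) and (3.8) hold at every point of $\mathcal H\cap\Omega$.*

**Proof.** Combine Lemma 3 with Theorem 2. □

**A body out of the field of view.** In the configuration of [8], $V$ is the unit disc and $\Omega$ is a concentric ellipse with semi-axes less than 1 along $x$ and greater than 1 along $y$. The vertical projection is untruncated. If the two boundaries cross at heights $\pm y_0$, then $\mathcal H\cap\Omega=\Omega\cap\{|y|<y_0\}$. Corollary 1 reconstructs the source on this whole strip for any smooth inhomogeneity inside it, with no smallness assumption.

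## IV. Attenuations without a stable inversion formula

Let $\Lambda$ be a distribution with compact support in $\Omega$, such as a point value or a local average. We call $\Lambda$ *stable* if, for some $C$ and $n$,

$$|\langle\Lambda,f\rangle|\le C\,\|R_af\|_{C^n(\mathcal M)}\qquad\text{for all }f\in C_c^\infty(\Omega).$$

By the Hahn–Banach and Riesz theorems, a stable $\Lambda$ has an inversion formula

$$\langle\Lambda,f\rangle=\langle K,R_af\rangle,\tag{4.1}$$

where $K$ is a distribution supported in $\overline{\mathcal M}$. By linearity we may use complex $f$ in (4.1).

We need two standard facts about the analytic wave front set $WF_A$ from [19, Section 8.5]. Their use for Radon transforms goes back to [20].

- **(W1)** Let $\Phi(r)=\int K(\theta,r\cdot e_\theta^\perp)W(r,\theta)\,d\theta$ with $W$ real analytic. If $(r,\xi)\in WF_A(\Phi)$, then the line through $r$ normal to $\xi$ belongs to $\operatorname{supp}K$ in at least one orientation. This follows from the rules for analytic pullback and for integration along a fibre.
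- **(W2)** Let $\psi$ be real valued and real analytic with $d\psi(r)\ne0$. If $\psi$ restricted to the support of a distribution $\Phi$ has a local extremum at $r$, then $(r,\pm d\psi(r))\in WF_A(\Phi)$ [19, Theorem 8.5.6].

For a constant $\mu$, write $R_\mu^*K(r)=\int K(\theta,r\cdot e_\theta^\perp)e^{\mu r\cdot e_\theta}d\theta$ for the transpose of $R_\mu$.

**Lemma 4.** *Let $K$ be a distribution with compact support in $\{|\cot\theta|\le L\}$, let $\mu$ be real, and put $\Phi=R_\mu^*K$.*

1. *If $\Phi$ vanishes near the segment $\{y=y_1,\ |x|\le c\}$, it vanishes in $\{|x|+L|y-y_1|<c\}$.*
2. *If $\mu\ne0$ and $\Phi=0$ in $\mathbb R^2$, then $K=0$.*

**Proof.** By (W1), every covector in $WF_A(\Phi)$ satisfies $|\xi_2|\le L|\xi_1|$. Suppose that part 1 fails at a point with $y>y_1$. For small $\varepsilon>0$, the minimum of $\psi=\sqrt{\varepsilon^2+x^2}+L(y-y_1)$ on $\operatorname{supp}\Phi\cap\{y\ge y_1\}$ is less than $c$. It is therefore attained at a point with $y>y_1$. Since $|\psi_y|>L|\psi_x|$, this contradicts (W2). The case $y<y_1$ is the same.

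For part 2, the support condition on $K$ allows us to test $\Phi$ with $e^{-i\xi x}\chi(y)$, where $\xi\ne0$ is real and $\chi\in C_c^\infty(\mathbb R)$. On a line we have $r\cdot e_\theta=p\cos\theta+y/\sin\theta$. Put $\tilde K=e^{\mu p\cos\theta}K/|\sin\theta|$. We obtain

$$\langle\tilde K,e^{-i\xi p}e^{y\tau(\theta)}\rangle=0\quad\text{for all real }y,\qquad\tau(\theta)=\frac\mu{\sin\theta}-i\xi\cot\theta.$$

Differentiating at $y=0$, we may replace $e^{y\tau}$ by any polynomial in $\tau$.

The map $\tau$ sends the two arcs $\{|\cot\theta|\le L\}$ injectively, with nonzero derivative, onto two analytic arcs. These lie in opposite half-planes because $\mu\ne0$. So $e^{in\theta}$ is a holomorphic function of $\tau$ near their union. By Runge's theorem it is a uniform limit of polynomials in $\tau$ on a neighbourhood of that union. Hence $\langle\tilde K,e^{-i\xi p}e^{in\theta}\rangle=0$ for all integers $n$ and all $\xi\ne0$, and $K=0$. □

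**Theorem 3** (One inhomogeneity outside the FOV). *Let $B$ be an open disc with $\overline B\subset\Omega\setminus\overline V$. There is a concentric disc $B'$ with the following property. Suppose that $a=\mu+b$ in $B$, where $\mu\ne0$ is constant and $b\in C_c^\infty(B')$ is not identically zero and does not change sign. Then*

1. *no point value $f(r_0)$ with $r_0\in V\cap\Omega$ is stable;*
2. *if $a$ is real analytic in $V\cap\Omega$, no nonzero $\Lambda$ with compact support in $V\cap\Omega$ is stable.*

**Proof.** Put the origin at the centre of $B$, and rotate so that a horizontal line strictly separates $\overline B$ from $\overline V$. Choose $L>1$ such that all lines meeting both sets have $|\cot\theta|\le L-1$. Let $B$ have radius $12L\varepsilon$, and let $B'$ have radius $\varepsilon$. Suppose that (4.1) holds with $\operatorname{supp}\Lambda\subset V\cap\Omega$. We claim that

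$$K=0\quad\text{on the open set }\{Rb\ne0\}.\tag{4.2}$$

In $B$ we have $A=\mu t+\int_0^tb\,d\tau$. On a non-horizontal line the last integral has a constant value $b_-(\theta,s)$ where $y<-\varepsilon$, and a constant value $b_+(\theta,s)$ where $y>\varepsilon$. Both are smooth, and $b_+-b_-=\operatorname{sgn}(\sin\theta)Rb$. Take a smooth $\omega(\theta)$ supported in $\{|\cot\theta|\le L\}$ and equal to 1 near $\{|\cot\theta|\le L-1\}$. Set

$$K_1=\omega e^{b_-}K,\qquad K_2=\omega(e^{b_+}-e^{b_-})K,\qquad\Phi_j=R_\mu^*K_j.$$

On lines meeting $B$ we have $K=\omega K$, and $\Lambda=0$ in $B$. Therefore

$$\Phi_1=0\ \text{ in }B\cap\{y<-\varepsilon\},\qquad\Phi_1+\Phi_2=0\ \text{ in }B\cap\{y>\varepsilon\}.$$

Apply part 1 of Lemma 4 to $\Phi_1$ with $y_1=-2\varepsilon$ and $c=9L\varepsilon$. It shows that $\Phi_1$, and hence $\Phi_2$, vanishes near $\{y=2\varepsilon,\ |x|<5L\varepsilon\}$. All lines in $\operatorname{supp}K_2$ meet $\overline{B'}$, so they cross $y=2\varepsilon$ at $|x|\le(1+3L)\varepsilon$. Thus $\Phi_2$ vanishes near the entire line $y=2\varepsilon$. Part 1 of Lemma 4 now gives $\Phi_2=0$ in $\mathbb R^2$, and part 2 gives $K_2=0$. This proves (4.2).

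Fix $r_1$ with $b(r_1)\ne0$. Since $b$ has one sign, (4.2) shows that $K$ vanishes near every oriented line through $r_1$.

Suppose that $\Lambda=\delta_{r_0}$, and let $\xi$ be a normal to the line joining $r_0$ and $r_1$. Take $f_N=\chi(r)e^{iN\xi\cdot(r-r_0)}$, where $\chi$ has small support and $\chi(r_0)=1$. On the lines near $\operatorname{supp}K$ that meet $\operatorname{supp}\chi$, the product $\xi\cdot e_\theta$ stays away from zero. Integration by parts gives $\langle K,R_af_N\rangle\to0$, while $f_N(r_0)=1$. This proves part 1.

For part 2, suppose that $\Lambda\ne0$. Since $r_1\notin V$, some line through $r_1$ touches $\operatorname{supp}\Lambda$ at a point $r_2$ and has $\operatorname{supp}\Lambda$ on one side. Near $r_2$, the function $A$ is the sum of a real analytic function of $(r,\theta)$ and a smooth function of lines. The exponential of the latter can be absorbed in $K$. By (W1), the normal to our line at $r_2$ is not in $WF_A(\Lambda)$. This contradicts (W2). □

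**Remark 2.** The amplitude of $b$ can be arbitrarily small. For the ellipse of Section III with a uniform background $\mu>0$, an inhomogeneity of any strength inside the strip preserves exact stable reconstruction. A small one outside the FOV destroys it at every point of the strip. Uniqueness and the estimate (2.7) still hold.

Our last theorem allows any geometry of missing lines. Let $\mathcal X$ be the set of real $a\in C^\infty(\mathbb R^2)$ that are positive on $\overline\Omega$. It is open in a Fréchet space and hence is a Baire space.

**Theorem 4** (Generic attenuation). *The following holds for all $a$ in a dense $G_\delta$ subset of $\mathcal X$. Let $\mathcal U$ be any nonempty open set of lines meeting $\Omega$ that is invariant under reversal of orientation. Suppose that (4.1) holds, where $\Lambda$ has compact support in $\Omega$ and $K$ is a compactly supported distribution vanishing on $\mathcal U$. Then $K$ vanishes on all lines meeting $\Omega$, and $\Lambda=0$.*

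Thus, once the lines of $\mathcal U$ are omitted, no nonzero $\Lambda$ is stable and the remaining data satisfy no nontrivial consistency condition.

**Proof.** Fix an open disc $B\subset\Omega$ and an open interval $I$ of angles. Let $\mathcal L$ be the set of lines meeting $B$, and let $\mathcal L_I$ consist of those with $\theta\in I\cup(I+\pi)$. We first prove the following for all $a$ in a dense $G_\delta$ set.

(∗) *If a compactly supported $K$ vanishes on $\mathcal L_I$ and annihilates $R_aC_c^\infty(B)$, then $K$ vanishes on $\mathcal L$.*

Let $n\in\mathbb N$, and let $\chi$ belong to a countable dense subset of $C_c^\infty(\mathcal L)$. Consider the weakly compact set

$$\mathcal K=\{K:\ \|K\|_{H^{-n}(S^1\times\mathbb R)}\le n,\ \ K=0\text{ on }\mathcal L_I,\ \ \langle K,\chi\rangle=1\},$$

where $H^{-n}$ is the Sobolev space. Let $Y$ be the set of $a\in\mathcal X$ for which some $K\in\mathcal K$ annihilates $R_aC_c^\infty(B)$. By weak compactness $Y$ is closed. Every $a$ violating (∗) lies in one of these countably many sets. So it suffices to derive a contradiction from the assumption that $a$ is an interior point of $Y$.

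We let an oscillation of the source beat against an oscillation of the attenuation. Take finitely many angles $\phi_j\in I$ and finitely many functions $u\in C_c^\infty(B)$. Let $b\in C_c^\infty(B)$ be real and equal to 1 on their supports. Put $\xi_j=\rho_je_{\phi_j}^\perp$. Choose $\rho_j>0$ to increase so fast that each $\xi_j\pm\xi_{j'}$ with $j\ne j'$ is nonzero and normal to a direction in $I$. Let $\omega(\theta)$ be smooth, equal to 1 near the complement of $I\cup(I+\pi)$, and zero near the directions normal to these vectors and to the $\xi_j$. Then $K=\omega K$ on $\mathcal L$ for all $K\in\mathcal K$. Set

$$a_N=a+N^{-L}b\sum_{j'}\cos(N\xi_{j'}\cdot r),\qquad f_N=u\,e^{-iN\xi_j\cdot r}.$$

For a large fixed $L>n+1$, we have $a_N\in Y$ for all large $N$. Choose corresponding $K_N\in\mathcal K$. With $A_N=\int_0^tb\sum_{j'}\cos(N\xi_{j'}\cdot r)\,d\tau$, expansion of the exponential gives, in $C^n$,

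$$R_{a_N}f_N=R_af_N+N^{-L}R(f_Ne^AA_N)+O(N^{n-2L}).\tag{4.3}$$

On $\operatorname{supp}\omega$, integration by parts gives for $\xi=\pm\xi_{j'}$ and any $L'$, again in $C^n$,

$$\int_0^tb\,e^{iN\xi\cdot r}d\tau=\Big[e^{iN\xi\cdot r}\sum_{l=0}^{L'-1}\frac{(-X)^lb}{(iN\xi\cdot e_\theta)^{l+1}}\Big]_0^t+O(N^{n-L'}).$$

Insert this in (4.3). On $\operatorname{supp}\omega$, every term that still oscillates along the line is $O(N^{-\infty})$ in $C^n$. This covers $R_af_N$ and all terms from the lower limit. Only the upper limit with $\xi=\xi_j$ remains, and so

$$2i\rho_jN^{L+1}\,\omega R_{a_N}f_N\longrightarrow\frac{\omega\,R_au}{\sin(\theta-\phi_j)}\qquad\text{in }C^n.$$

The supports lie in a fixed compact set, and $K_N$ annihilates the left side. Hence any weak limit point $K\in\mathcal K$ of the $K_N$ annihilates the right side.

For $K\in\mathcal K$, define a distribution $v_u$ on the circle by $\langle v_u,g\rangle=\langle K,g(\theta)R_au\rangle$. It vanishes on $I\cup(I+\pi)$. We have shown that any finite number of the weakly closed conditions

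$$\Big\langle v_u,\frac1{\sin(\theta-\phi)}\Big\rangle=0,\qquad u\in C_c^\infty(B),\quad\phi\in I,\tag{4.4}$$

can be met by some $K\in\mathcal K$. By compactness, one $K\in\mathcal K$ meets all of them.

We now apply the analytic continuation argument of [8, Theorem 1] in the angular variable. The function $\zeta\mapsto\langle v_u,\lambda/(\lambda^2-\zeta^2)\rangle$ is holomorphic on the connected open set $\{|\zeta|\ne1\}\cup e^{iI}$. By (4.4) it vanishes on $e^{iI}$, and hence everywhere. Its expansions at $0$ and $\infty$ give $\langle K,\lambda^lR_au\rangle=0$ for all odd $l$ and all $u$. Since $R(X(e^Au))=0$, we also have

$$\lambda^lR_a(au)=-\lambda^{l+1}R_a(\partial u)-\lambda^{l-1}R_a(\bar\partial u).$$

As $a>0$ in $B$, the same conclusion follows for even $l$. Hence $K(\theta,r\cdot e_\theta^\perp)=0$ on $B\times S^1$. This contradicts $\langle K,\chi\rangle=1$ and proves (∗).

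Finally, intersect the resulting $G_\delta$ sets over all $B$ and $I$ with rational parameters. Let $a$ lie in the intersection, let $K$ and $\Lambda$ be as in the theorem, and put $\Omega'=\Omega\setminus\operatorname{supp}\Lambda$. Every line meeting $\Omega$ also meets $\Omega'$. By (∗), if $K$ vanishes near both orientations of one line through $r\in\Omega'$, it vanishes near all lines through $r$. The set $\mathcal U$ provides one such point $r$. Every other point of $\Omega'$ lies on a line through $r$, so the same holds there. Thus $K$ vanishes on all lines meeting $\Omega$, and $\Lambda=0$. □

## V. Discussion and Conclusion

Exact and stable reconstruction in the Hilbert region does not require uniform attenuation. Formula (3.7) achieves it for every admissible attenuation. When one projection is untruncated, these include the polynomials and so are dense in $C^\infty(\overline\Omega)$. Theorems 3 and 4 show that the extension to all attenuations is impossible by any method, even if any finite number of derivatives of the data may be used. What remains true in general is the limit formula (2.6), whose stability requires a prior bound on the source.

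Our results assume a 360° scan and a smooth attenuation known in the whole body. For uniform attenuation, the methods of [4-7] need only a half scan and no untruncated projection, so Corollary 1 does not replace them. We have not proved that admissibility is necessary for (3.8). In particular, we have not decided the effect of an inhomogeneity inside the FOV but outside the Hilbert region. The numerical behaviour of (2.6) and (3.7) also remains to be studied.
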